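\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fid}{\mathrm{F}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dbar}{\bar{\partial}}
\newcommand{\est}{\widehat{\bm{\rho}}}
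\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}

\title{The leading constant in mixed state tomography,\\ via triangular purification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of learning a $d$-dimensional state of rank at most $r$ in trace distance is known up to constant factors. We determine the leading term, for trace distance and for every other unitarily invariant norm, whenever the number of copies $n$ is large compared with $rd$.

To a state $\rho$ with eigenvalues $p_i$ we attach an explicit Gaussian Hermitian matrix $\bH_\rho$, whose off-diagonal entries have variances $\max(p_i,p_j)$. For all $n\ge rd$, we prove that the smallest worst-case expected error of any entangled measurement is
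\[
\big(1\pm O((rd/n)^{1/6})\big)\cdot\max_{\rank\rho\le r}\frac{\E\norm{\bH_\rho}}{\sqrt n},
\]
where the implied constant is absolute. Without the maximum, the formula gives the optimal error near each individual state, up to the same additive term and with no assumption on eigenvalue gaps. One algorithm attains all of these bounds. As $d\to\infty$ and $\varepsilon\to0$, tomography to trace distance $\varepsilon$ has a sharp threshold, which for $r=o(d)$ lies at $(1+o(1))\,rd/\varepsilon^2$ copies.

Both bounds come from purification. For the lower bound, we give the algorithm a triangular purification of the state and apply a correlation inequality for holomorphic functions, which handles losses that are not quadratic. For the upper bound, we show that measuring a random purification amounts to Keyl's measurement plus avoidable noise.
\end{abstract}

\tableofcontents

\section{Introduction}

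In \emph{mixed state tomography}, an algorithm measures $n$ copies of an unknown state $\rho\in\C^{d\times d}$ of rank at most $r$ and outputs a density matrix $\est$. To reach a small trace distance $\varepsilon$, it is necessary and sufficient to use $n=\Theta(rd/\varepsilon^2)$ copies~\cite{OW16,HHJ16,SSW25}. Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} recently gave a simple explanation of the upper bound. Using the channel of~\cite{TWZ25}, they turn the input into copies of a \emph{random} purification, which they then learn as a pure state.

Several rather different algorithms are now optimal up to a constant, and~\cite{PSTW25} ask whether any task tells their algorithm apart from those based on Keyl's measurement. Behind this is a more basic question.
\begin{center}
\emph{How large is the error of the best possible tomography algorithm, and what does that error look like?}
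\end{center}
Classical statistics answers the analogous question for all symmetric convex losses at once: the optimal error is a specific Gaussian. The quantum theory built on Holevo's bound~\cite{Hol11} has two limitations. First, it concerns quadratic losses, and trace distance is not one of them once $d\ge3$. This matters because the best measurement can depend on the loss. Second, it fixes $d$ and lets $n\to\infty$, whereas tomography takes place at $n\approx rd/\varepsilon^2$.

We remove both limitations for unitarily invariant norms. The answer is given by the following random matrix.

\begin{definition}[The error matrix]\label{def:H}
Let $\rho$ have eigenvalues $p_1\ge\dots\ge p_d$. In an eigenbasis of $\rho$, define the centered Gaussian Hermitian matrix $\bH_\rho$ as follows.
\begin{enumerate}
\item The entries below the diagonal are independent circular complex Gaussians, with $\E|(\bH_\rho)_{ij}|^2=\max(p_i,p_j)$.
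\item The diagonal is an independent real Gaussian vector with covariance $\diag(p)-pp^{\mathsf T}$.
\end{enumerate}
Given a unitarily invariant norm $\norm{\cdot}$, we set $\kappa=\max_{\rank\rho\le r}\E\norm{\bH_\rho}$.
\end{definition}

Throughout the paper, $d\ge2$, $1\le r\le d$, $n\ge rd$, and
\[
t=rd/n .
\]
The symbol $\norm{\cdot}$ denotes an arbitrary unitarily invariant norm, such as the trace, Frobenius, or operator norm. An \emph{algorithm} is any POVM on the $n$ copies whose outcomes are density matrices. Every $O(\cdot)$ hides an absolute constant, which depends on neither the dimension, the rank, the state, nor the norm.

\subsection{The error of optimal tomography}

Our first result is an algorithm whose error is approximately $\bH_\rho/\sqrt n$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
On input $\rho^{\otimes n}$, with $k=\lceil t^{-1/3}\rceil$ and $m=\lfloor n/k\rfloor$:
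\begin{enumerate}
\item Form $k$ batches of $m$ copies each.
\item Apply Keyl's measurement to each batch. From its outcome $(\blam,\bU)$, form $\bU\diag(\blam/m)\bU^\dagger$.
\item Output the average $\est$ of these $k$ density matrices.
\end{enumerate}
\end{minipage}}
\caption{The batched Keyl algorithm. Keyl's measurement is recalled in Section~\ref{sec:keyl}.}
\label{fig:alg}
\end{figure}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\rho$ have rank at most $r$. The output $\est$ of Figure~\ref{fig:alg} can be coupled with $\bH_\rho$ so that
\[
\E\norm{\sqrt n\,(\est-\rho)-\bH_\rho}=O(\kappa\, t^{1/6}).
\]
\end{theorem}

Our second result says that no algorithm does better to leading order, even if it is designed for one norm and for a small neighborhood of one state. Write
\[
\mathcal N(\rho)=\{\rho':\rank\rho'\le r,\ \fid(\rho,\rho')\ge1-\sqrt t\,\},
\qquad\text{where }\fid(\rho,\rho')=\norm{\sqrt\rho\sqrt{\rho'}}_1^2 .
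\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\rho$ have rank at most $r$. For every algorithm there is a state $\rho'\in\mathcal N(\rho)$ on which its output satisfies
\[
\sqrt n\,\E\norm{\est-\rho'}\ge\E\norm{\bH_\rho}-O(\kappa\, t^{1/4}).
\]
\end{theorem}

Let $\mathrm{Opt}$ be the infimum, over all algorithms, of the worst-case expected error on states of rank at most $r$. Let $\mathrm{Opt}(\rho)$ be the same quantity when the input is promised to lie in $\mathcal N(\rho)$.

\begin{corollary}[The optimal error]\label{cor:opt}
For every unitarily invariant norm, every $n\ge rd$, and every $\rho$ of rank at most $r$,
\[
\mathrm{Opt}=\big(1\pm O(t^{1/6})\big)\frac{\kappa}{\sqrt n}
\qquad\text{and}\qquad
\mathrm{Opt}(\rho)=\frac{\E\norm{\bH_\rho}\pm O(\kappa\, t^{1/6})}{\sqrt n}.
\]
The algorithm of Figure~\ref{fig:alg} attains all of these bounds.
\end{corollary}

\begin{proof}
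The lower bounds follow from Theorem~\ref{thm:lower}, and the upper bounds from Theorem~\ref{thm:upper}. For the second upper bound we also use that $\E\norm{\bH_{\rho'}}$ varies by $O(\kappa\,t^{1/4})$ on $\mathcal N(\rho)$, which is Lemma~\ref{lem:continuity}.
\end{proof}

The error term in the second formula is measured against the worst-case value $\kappa$. It is therefore of lower order at $n\gg rd$ for states with $\E\norm{\bH_\rho}=\Omega(\kappa)$. For states that are much easier than the worst case, it becomes of lower order only at larger $n$.

For fixed $d$ and quadratic losses, sharp constants have been known for some time. The qubit case is treated in~\cite{BBG06,HM08,GJK08}. Kahn and Gu\c t\u a~\cite{KG09} proved local asymptotic normality for states with distinct positive eigenvalues, and Lahiry and Nussbaum~\cite{LN24} treated low-rank states. The variances in Definition~\ref{def:H} are those of heterodyne detection in the Kahn--Gu\c t\u a limit, so $\bH_\rho$ is the natural candidate. Our contribution is to show that it is optimal for norms that are not quadratic, and that it governs the problem as soon as $n\gg rd$, uniformly in the spectrum. To our knowledge, the constant for trace distance on mixed states was not known even for $d=3$ and $n\to\infty$. A different sharp question concerns error exponents at fixed $d$. There, Keyl's algorithm was recently shown to be optimal among covariant ones~\cite{GMPW26}.

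\subsection{A sharp threshold}

In high dimension, the same constant also controls the error with high probability.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $0<\eta<1$. There is a number $\beta=O\big((t^{1/6}+d^{-1/2})/\eta^3\big)$ for which the following hold.
\begin{enumerate}
\item On every state of rank at most $r$, the algorithm of Figure~\ref{fig:alg} has error at most $(1+\eta)\kappa/\sqrt n$ with probability at least $1-\beta$.
\item Every algorithm has, on some state of rank at most $r$, error at least $(1-\eta)\kappa/\sqrt n$ with probability at least $1-\beta$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sample complexity in trace distance]\label{cor:trace}
Let $\tau_{d,r}=\frac12\max_{\rank\rho\le r}\E\norm{\bH_\rho}_1$, and fix $\delta\in(0,1)$. Suppose that $d\to\infty$ and $\varepsilon\to0$, at arbitrary rates. The number of copies needed to achieve $\frac12\norm{\est-\rho}_1\le\varepsilon$ with probability $1-\delta$, on all states of rank at most $r$, is
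\[
n=(1+o(1))\cdot\frac{\tau_{d,r}^2}{\varepsilon^2}.
\]
Moreover, $(1-r/d)^2\,rd\le\tau_{d,r}^2\le rd-r^2/2$. In particular, if $r=o(d)$, then $n=(1+o(1))\,rd/\varepsilon^2$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:size} gives the bounds on $\tau_{d,r}$, and also $\tau_{d,r}^2=\Theta(rd)$. Fix a small $\eta$, and apply Theorem~\ref{thm:threshold} to the integers nearest to $(1\pm3\eta)\tau_{d,r}^2/\varepsilon^2$. For both, $t=\Theta(\varepsilon^2)$, so $\beta\to0$. Thus the larger number of copies suffices and the smaller does not. Fewer copies cannot suffice either, since an algorithm may discard copies.
\end{proof}

\subsection{Two purifications}

A purification of $\rho$ is a $d\times r$ matrix $\psi$ with $\psi\psi^\dagger=\rho$. Roughly speaking, pure state tomography returns $\psi+\bG/\sqrt n$, where $\bG$ has independent Gaussian entries. The resulting error in $\rho$ is about $(\bG\psi^\dagger+\psi\bG^\dagger)/\sqrt n$. The $(i,j)$ entry of the numerator has variance
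\[
p_i+p_j=\max(p_i,p_j)+\min(p_i,p_j).
\]
We show that the first summand is unavoidable and that the second can be removed.

\paragraph{A triangular purification gives the lower bound.}
Suppose that we give the algorithm copies of a purification which is lower triangular in a known basis. This can only help it. Only the lower triangle of $\bG$ now matters, and if the basis sorts the eigenvalues, the variance becomes $\max(p_i,p_j)$.

It remains to show that no measurement does better in this easier problem. Whatever the measurement, the posterior distribution is a mixture of Gaussians reweighted by $|f|^2$, with $f$ holomorphic. We prove that such a reweighting cannot decrease the expected norm of the error (Proposition~\ref{prop:anderson}). The key step adapts a correlation inequality of Barthe and Cordero-Erausquin~\cite{BC22}. It needs a phase symmetry that rotates every off-diagonal coordinate in the same direction, and the triangular shape provides one.

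Two ingredients of this argument have precedents. Coherent states were used to model copies of a pure state in~\cite{BGN18}. Purifications were used to study the limits of mixed state estimation in~\cite{SSW25,Zho26}.

\paragraph{A random purification gives the upper bound.}
An algorithm cannot prepare the triangular purification, but it can use Keyl's measurement~\cite{Key06}. We show that the output of the purification-based algorithm of~\cite{PSTW25} can be sampled from Keyl's outcome by adding noise of variance about $\min(p_i,p_j)$. The former is nearly Gaussian, so we would like to cancel the noise from both sides. Cancellation of this kind is unstable in high dimension, and the batches let us avoid it. A single sample of the noise suffices to replace all $k$ batch errors by Gaussians, one at a time, and that sample is negligible in the average.

\subsection{Discussion}

\paragraph{Comparing the two algorithms.}
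Lemma~\ref{lem:simulation} shows that Keyl's measurement can simulate the measurement behind the algorithm $\mathbf{Mix}(\mathcal A_{\mathrm{Hayashi}})$ of~\cite{PSTW25}. The two algorithms do perform differently: on the maximally mixed state with $n\gg d^2$, the latter needs asymptotically twice as many copies as Figure~\ref{fig:alg} (Remark~\ref{rem:factor-two}).

\paragraph{The constant at full rank.}
When $r$ is proportional to $d$, we have no closed form for $\tau_{d,r}$. The semicircle law at $\rho=I/d$, together with Corollary~\ref{cor:trace}, gives $4/(3\pi)-o(1)\le\tau_{d,d}/d\le1/\sqrt2$. Which spectrum is the hardest to learn?

\paragraph{Constant error.}
Our results are sharp only as $rd/n\to0$. When $n$ is a constant multiple of $rd$, the quadratic terms that we discard are as large as the main term. We leave this regime open.

\subsection{Organization}

Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:H} studies $\bH_\rho$. We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. Section~\ref{sec:tilts} proves the inequalities for holomorphic functions, which Section~\ref{sec:lower} uses to derive Theorems~\ref{thm:lower} and~\ref{thm:threshold}.

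\section{Preliminaries}\label{sec:prelim}

Random variables are set in bold. We write $\norm{\cdot}_q$ for the Schatten $q$-norm and $\ip AB=\tr(A^\dagger B)$.

\subsection{Norms}

Define
\[
\mu=\max\{\norm A:\norm A_2\le1,\ \rank A\le r\}.
\]
By splitting the singular value decomposition, we see that $\norm A\le\mu\norm A_1$ for all $A$, and that for every integer $c\ge1$,
\begin{equation}\label{eq:mu}
\rank A\le cr\quad\Longrightarrow\quad\norm A\le\sqrt c\,\mu\norm A_2 .
\end{equation}
For two random matrices, $\Wass(\bm A,\bB)$ is the minimum of $\E\norm{\bm A-\bB}$ over all couplings. It satisfies the triangle inequality, and it does not increase when the same independent matrix is added to both arguments.

We use two Lipschitz bounds of Araki and Yamagami~\cite{AY81}. For matrices $A,B$ of the same shape,
\begin{equation}\label{eq:AY}
\norm{\sqrt{AA^\dagger}-\sqrt{BB^\dagger}}_2\le\sqrt2\,\norm{A-B}_2,
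\end{equation}
and the factor $\sqrt2$ can be dropped when both are Hermitian. Combined with Uhlmann's theorem, \eqref{eq:AY} gives
\begin{equation}\label{eq:hellinger}
\norm{\sqrt\rho-\sqrt\sigma}_2^2\le4\,(1-\fid(\rho,\sigma)).
\end{equation}

\subsection{Gaussian and Gamma variables}

Let $\gamma(dz)=\pi^{-D}e^{-|z|^2}dz$ be the standard Gaussian measure on $\C^D$. A \emph{GUE matrix} is a standard Gaussian vector in the real Hilbert space of Hermitian matrices. Its diagonal entries are standard real Gaussians, and its off-diagonal entries are standard complex Gaussians.

A standard Gaussian $a\times b$ matrix $\bG$ has $\E\norm\bG_4^4=ab(a+b)$. Projecting onto a subspace is a conditional expectation, so Jensen's inequality gives the following.

\begin{fact}\label{fact:quartic}
If $\bG$ is a standard Gaussian in a complex subspace of $\C^{d\times r}$, then $\E\norm{\bG\bG^\dagger}_2\le\sqrt{2r}\,d$.
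\end{fact}

\begin{fact}\label{fact:gamma}
Let $\bm g\sim\mathrm{Gamma}(\alpha)$ for an integer $\alpha\ge1$. Then $\E(\sqrt{\bm g}-\sqrt\alpha)^2\le1$. Furthermore, $\bm g$ can be coupled with a standard real Gaussian $\bxi$ so that $\E|\bm g-\alpha-\sqrt\alpha\,\bxi|=O(1)$.
\end{fact}

The first claim holds because $(\sqrt g-\sqrt\alpha)^2\le(g-\alpha)^2/\alpha$. The second is the $L^1$ Berry--Esseen theorem for a sum of $\alpha$ exponential variables~\cite[Chapter 4]{CGS11}.

\subsection{Keyl's measurement}\label{sec:keyl}

For a partition $\lambda\vdash m$, let $\dim(\lambda)$ be the dimension of the corresponding irreducible representation of $S_m$. Let $(\nu_\lambda,V_\lambda^d)$ be the corresponding irreducible representation of $GL(d)$, with character $s_\lambda$ and unit highest weight vector $v_\lambda$. For positive semidefinite $M$,
\[
\Delta_\lambda(M):=v_\lambda^\dagger\,\nu_\lambda(M)\,v_\lambda=\prod_j\mathrm{pm}_j(M)^{\lambda_j-\lambda_{j+1}},
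\]
where $\mathrm{pm}_j$ is the $j$-th leading principal minor.

Keyl's measurement~\cite{Key06,OW16} first obtains $\blam$ by weak Schur sampling. It then measures $V^d_{\blam}$ with the POVM whose elements are proportional to the projections onto $\nu_{\blam}(U)v_{\blam}$, for $U\in U(d)$. On $\rho^{\otimes m}$, the outcome $(\blam,\bU)$ has density
\begin{equation}\label{eq:keyl}
\dim(\lambda)\,\dim(V_\lambda^d)\,\Delta_\lambda(U^\dagger\rho U)
\end{equation}
with respect to counting measure times Haar measure. If $\rho$ has rank at most $r$, then $\blam$ has at most $r$ rows.

We need two further identities. The first is $(\tr M)^m=\sum_{\lambda\vdash m}\dim(\lambda)s_\lambda(M)$. The second is the hook-content formula,
\begin{equation}\label{eq:hook}
\dim(V_\lambda^d)=\frac{\dim(\lambda)}{m!}\prod_j\frac{\Gamma(\lambda_j+d-j+1)}{\Gamma(d-j+1)}.
\end{equation}

\section{The error matrix}\label{sec:H}

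\subsection{Two representations}

For Hermitian $A$, written in an eigenbasis of $\rho$, Definition~\ref{def:H} says that
\begin{equation}\label{eq:covH}
\Var[\tr(A\bH_\rho)]=\sum_{i,j}\max(p_i,p_j)|A_{ij}|^2-(\tr A\rho)^2 .
\end{equation}
Let $K^+_\rho$ be the linear map that multiplies the $(i,j)$ entry in this basis by $\max(\sqrt{p_i},\sqrt{p_j})$. Define $K_\rho^-$ in the same way, using the minimum. If $\bX$ is a GUE matrix, then comparing covariances gives
\begin{equation}\label{eq:H-gue}
\bH_\rho\overset{d}{=}K_\rho^+(\bX)-\tr(\sqrt\rho\,\bX)\,\rho .
\end{equation}
We also define the \emph{excess noise} $\bN_\rho=K^-_\rho(\bX)$. When $\rho$ has rank at most $r$, every matrix in the range of $K_\rho^\pm$ has rank at most $2r$.

The second representation is triangular. Suppose that $\rho=\diag(p)$ has sorted eigenvalues and rank $\ell$. Let $\calT$ be the space of complex $d\times\ell$ matrices $z$ with $z_{ij}=0$ for $i<j$. Let $\psi\in\calT$ be the diagonal matrix with entries $\sqrt{p_j}$. Define the real-linear map
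\begin{equation}\label{eq:calH}
\calH(z)=z\psi^\dagger+\psi z^\dagger-2\re\ip\psi z\,\rho .
\end{equation}
For $i>j$ and $j\le\ell$ we have $\calH(z)_{ij}=\sqrt{p_j}\,z_{ij}$. The diagonal of $\calH(z)$ depends only on the numbers $\re z_{jj}$. Hence
\begin{equation}\label{eq:H-tri}
\bH_\rho\overset{d}{=}\calH(\bm z_0),
\end{equation}
where $\bm z_0$ has independent entries: standard complex Gaussians below the diagonal, and real Gaussians of variance $1/4$ on it.

We can also write $\calH(z)=z'\psi^\dagger+\psi z'^\dagger$ with $z'=z-\ip\psi z\psi$. For $\ell\le r$, this shows that
\begin{equation}\label{eq:lip}
\norm{\calH(z)}\le2\mu\norm z_2\qquad\text{and}\qquad\norm{\calH(z)}_1\le2\norm z_2 .
\end{equation}

\subsection{Size and continuity}

\begin{lemma}[Size]\label{lem:size}
We have $\mu\sqrt d/6\le\kappa\le2\mu\sqrt d$. In addition, $(1-r/d)\sqrt{rd}\le\tau_{d,r}\le\sqrt{rd-r^2/2}$.
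\end{lemma}

\begin{proof}
We have $\E\norm{\bH_\rho}_2^2\le\sum_{i,j}(p_i+p_j)=2d$, so \eqref{eq:mu} gives $\kappa\le2\mu\sqrt d$. The upper bound on $\tau_{d,r}$ follows from \eqref{eq:H-tri} and \eqref{eq:lip}, because
\[
\E\norm{\bm z_0}_2^2=\ell d-\ell(\ell+1)/2+\ell/4\le rd-r^2/2 .
\]

For the lower bounds, let $\rho$ have rank $\ell<d$. The lower left block of $\bH_\rho$ is $\bG\diag(\sqrt{p_1},\dots,\sqrt{p_\ell})$, where $\bG$ is a standard Gaussian $(d-\ell)\times\ell$ matrix. By H\"older's inequality,
\[
\E\norm\bG_1\ge\frac{(\E\norm\bG_2^2)^{3/2}}{(\E\norm\bG_4^4)^{1/2}}=\frac{\ell(d-\ell)}{\sqrt d}.
\]
Replacing $\bG$ by $\sqrt{\bG^\dagger\bG}$ does not change the nonzero singular values of the block. By unitary invariance, $\E\sqrt{\bG^\dagger\bG}=(\E\norm\bG_1/\ell)\,I$. So by Jensen's inequality, the expected norm of the block is at least
\begin{equation}\label{eq:block}
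(1-\ell/d)\sqrt d\,\norm{\sqrt\rho}.
\end{equation}
The trace norm of a Hermitian matrix is at least twice that of an off-diagonal block. Taking a flat spectrum of rank $r$ therefore gives the lower bound on $\tau_{d,r}$.

Finally, let $\ell_0=\min(r,\lfloor d/2\rfloor)$, so that $r\le3\ell_0$. The maximizer in the definition of $\mu$ is a sum of three pieces, each of rank at most $\ell_0$ and Frobenius norm at most $1$. One of them has norm at least $\mu/3$. Hence some state of rank at most $\ell_0$ has $\norm{\sqrt\rho}\ge\mu/3$, and \eqref{eq:block} gives $\kappa\ge\mu\sqrt d/6$.
\end{proof}

\begin{lemma}[Continuity]\label{lem:continuity}
Let $\rho$ and $\sigma$ have rank at most $r$, and let $\bX$ be a GUE matrix. Then
\[
\E\norm{K_\sigma^\pm(\bX)-K^\pm_\rho(\bX)}_2\le2\sqrt d\,\norm{\sqrt\sigma-\sqrt\rho}_2 .
\]
If $\sigma\in\mathcal N(\rho)$, then $\big|\E\norm{\bH_\sigma}-\E\norm{\bH_\rho}\big|=O(\kappa\,t^{1/4})$.
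\end{lemma}

\begin{proof}
Put $h=\norm{\sqrt\sigma-\sqrt\rho}_2$. Let $L$ and $R$ denote left and right multiplication by $\sqrt\rho$. These are commuting self-adjoint operators on $\C^{d\times d}$, and
\[
K_\rho^\pm=\tfrac12\big(L+R\pm|L-R|\big).
\]
Changing $\rho$ to $\sigma$ moves each of $L$ and $R$ by $\sqrt d\,h$ in Hilbert--Schmidt norm. By the Hermitian case of \eqref{eq:AY}, it moves $K^\pm$ by at most $2\sqrt d\,h$. The first claim follows, since $\E\norm{K(\bX)}_2^2$ is the squared Hilbert--Schmidt norm of $K$.

For the second claim, use the same $\bX$ for both states in \eqref{eq:H-gue}. Since $\norm{\sigma-\rho}_2\le2h$, the expected Frobenius distance between the two matrices is at most $(2\sqrt d+3)h$. Now apply \eqref{eq:mu}, \eqref{eq:hellinger}, and Lemma~\ref{lem:size}.
\end{proof}

\section{The upper bound}\label{sec:upper}

In this section, fix a state $\rho$ of rank at most $r$, a batch size $m\ge1$, and any $\psi\in\C^{d\times r}$ with $\psi\psi^\dagger=\rho$.

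\subsection{Keyl's measurement and the random purification}

Define
\begin{equation}\label{eq:Z}
\bZ=\bm a\,\psi+\bG,
\end{equation}
where $\bm a\ge0$, $\bm a^2\sim\mathrm{Gamma}(m+1)$, and $\bG$ is an independent standard Gaussian in the orthogonal complement of $\psi$. After multiplication by a uniform phase, $\bZ$ has density $|\ip\psi Z|^{2m}/m!$ with respect to $\gamma$. Its direction is therefore distributed as the outcome of Hayashi's measurement~\cite{Hay98} on $m$ copies of $\psi$. Consequently, $\bZ\bZ^\dagger/\norm\bZ_2^2$ is distributed as the output of $\mathbf{Mix}(\mathcal A_{\mathrm{Hayashi}})$ in~\cite{PSTW25}. A Gaussian joint measurement is also used in~\cite{NZ26}.

\begin{lemma}[Simulation]\label{lem:simulation}
Let $(\blam,\bU)$ be the outcome of Keyl's measurement on $\rho^{\otimes m}$. Given this outcome, let $\bT$ be an upper triangular $d\times r$ matrix with independent entries. The entries above the diagonal are standard complex Gaussians, and the diagonal entries are positive, with $\bT_{jj}^2\sim\mathrm{Gamma}(\blam_j+d-j+1)$. Then
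\[
\bU\bT\bT^\dagger\bU^\dagger\overset d=\bZ\bZ^\dagger .
\]
\end{lemma}

\begin{proof}
For $V\in U(r)$, the map $Z\mapsto ZV$ preserves both $\gamma$ and $ZZ^\dagger$. So two densities with the same average over $V$ give the same law to $ZZ^\dagger$.

Let $\bm V\in U(r)$ be Haar random. Expanding $(\tr\psi^\dagger Z\bm V)^m$ in characters and applying Schur orthogonality, we get
\[
\E|\ip\psi{Z\bm V}|^{2m}
=\sum_\lambda\dim(\lambda)^2\,\frac{s_\lambda(Z^\dagger\rho Z)}{\dim(V_\lambda^r)}
=\sum_\lambda\dim(\lambda)^2\,\E\Delta_\lambda(\bm V^\dagger Z^\dagger\rho Z\bm V).
\]
Here $\lambda\vdash m$ has at most $r$ rows, and the second equality is Schur's lemma. We may therefore generate $\bZ\bZ^\dagger$ by drawing a pair $(\lambda,Z)$ from the probability measure
\begin{equation}\label{eq:joint}
\frac{\dim(\lambda)^2}{m!}\,\Delta_\lambda(Z^\dagger\rho Z)\,\gamma(dZ).
\end{equation}

Under $\gamma$, we can write $Z=UT$, with $U$ Haar random in $U(d)$ and $T$ an independent upper triangular matrix (the Bartlett decomposition). The entries of $T$ are independent, they are standard complex Gaussians above the diagonal, and $T_{jj}^2\sim\mathrm{Gamma}(d-j+1)$. Because $T$ is upper triangular,
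\[
\Delta_\lambda(Z^\dagger\rho Z)=\Delta_\lambda(U^\dagger\rho U)\prod_{j\le r}T_{jj}^{2\lambda_j}.
\]
So under \eqref{eq:joint}, the conditional law of $T$ given $(\lambda,U)$ is the one in the statement. Integrating out $T$ and using \eqref{eq:hook} shows that $(\lambda,U)$ has the density \eqref{eq:keyl}.
\end{proof}

\subsection{A single batch}

Let $\bsig=\bU\diag(\blam/m)\bU^\dagger$ be the estimate from one batch, and let $\bE=\sqrt m\,(\bsig-\rho)$.

\begin{lemma}[One batch, with added noise]\label{lem:batch}
If the summands on each side are independent, then
\[
\Wass(\bE+\bN_\rho,\ \bH_\rho+\bN_\rho)=O\big(\kappa\sqrt{rd/m}\big).
\]
\end{lemma}

\begin{proof}
We compare both sides with $\bm M=(\bZ\bZ^\dagger-m\rho)/\sqrt m$. Every error term below has rank $O(r)$. By \eqref{eq:mu} and Lemma~\ref{lem:size}, it is enough to bound its expected Frobenius norm by $O(d\sqrt{r/m})$.

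\smallskip\noindent\emph{Step 1: $\bm M$ is close to $\bH_\rho+\bN_\rho$.}
By \eqref{eq:Z},
\[
\bm M=\frac{\bm a^2-m}{\sqrt m}\,\rho+\frac{\bm a}{\sqrt m}(\bG\psi^\dagger+\psi\bG^\dagger)+\frac{\bG\bG^\dagger}{\sqrt m}.
\]
By Fact~\ref{fact:gamma}, the first coefficient is within $O(1/\sqrt m)$ of a standard Gaussian $\bxi$ in expectation, and the second is within $O(1/\sqrt m)$ of $1$. Also, $\E\norm{\bG\psi^\dagger}_2^2\le d$, and Fact~\ref{fact:quartic} bounds the last term. So, up to the allowed error, $\bm M$ equals
\[
\bS=\bxi\rho+\bG\psi^\dagger+\psi\bG^\dagger .
\]
This matrix is a centered Gaussian. For Hermitian $A$,
\[
\Var[\tr(A\bS)]=(\tr A\rho)^2+2\big(\norm{A\psi}_2^2-|\ip\psi{A\psi}|^2\big)
=\sum_{i,j}(p_i+p_j)|A_{ij}|^2-(\tr A\rho)^2 .
\]
By \eqref{eq:covH}, $\bS$ has the law of $\bH_\rho+\bN_\rho$.

\smallskip\noindent\emph{Step 2: $\bm M$ is close to $\bE+K^-_{\bsig}(\bX)$.}
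We now realize $\bm M$ through Lemma~\ref{lem:simulation}. Condition on $(\blam,\bU)=(\lambda,U)$. Put $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ and $\alpha_j=\lambda_j+d-j+1$. Write the top $r\times r$ block of $\bT$ as $\bD+\bB$, with $\bD$ diagonal and $\bB$ strictly upper triangular. Couple each $\bT_{jj}^2$ with a Gaussian $\bxi_j$ as in Fact~\ref{fact:gamma}. Then
\begin{equation}\label{eq:TT}
(\bD+\bB)(\bD+\bB)^\dagger=\Lambda+\Big(\diag(\sqrt{\lambda_j}\,\bxi_j)+\bB\sqrt\Lambda+\sqrt\Lambda\bB^\dagger\Big)+\bm R_1+\bm R_2+\bm R_2^\dagger+\bB\bB^\dagger,
\end{equation}
where $\bm R_1=\diag(\bT_{jj}^2-\lambda_j-\sqrt{\lambda_j}\,\bxi_j)$ and $\bm R_2=\bB(\bD-\sqrt\Lambda)$.

We bound the remainders using $(\sqrt{\alpha_j}-\sqrt{\lambda_j})^2\le\alpha_j-\lambda_j\le d$. First,
\[
\E\norm{\bm R_1}_2\le\sqrt r\,d+\sqrt{rd}+O(r).
\]
Second, $\E\norm{\bD-\sqrt\Lambda}_2^2=O(rd)$, so independence gives $\E\norm{\bm R_2}_2^2=O(r^2d)$. Third, Fact~\ref{fact:quartic} applies to $\bB\bB^\dagger$. All the remainders thus have expected Frobenius norm $O(\sqrt r\,d)$.

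Complete the variables $\bxi_j$ and $\bB_{ij}$ to a $d\times d$ GUE matrix $\bX_0$, and put $\bX=U\bX_0U^\dagger$. The conditional law of $\bX$ is always that of a GUE matrix, so $\bX$ is independent of $(\blam,\bU)$. After padding with zeros and conjugating by $U$, the term in large parentheses in \eqref{eq:TT} becomes $\sqrt m\,K^-_{\bsig}(\bX)$. So, up to the allowed error, $\bm M$ equals $\bE+K^-_{\bsig}(\bX)$.

\smallskip\noindent\emph{Step 3: replacing $\bsig$ by $\rho$.}
By \eqref{eq:AY} and \eqref{eq:Z},
\[
\E\norm{\sqrt{\bZ\bZ^\dagger}-\sqrt{m\rho}}_2\le\sqrt2\,\E\norm{\bZ-\sqrt m\,\psi}_2=O(\sqrt{rd}).
\]
Similarly,
\[
\E\norm{\sqrt{\bU\bT\bT^\dagger\bU^\dagger}-\sqrt{m\bsig}}_2\le\sqrt2\,\E\norm{\bD+\bB-\sqrt\Lambda}_2=O(\sqrt{rd}).
\]
By Lemma~\ref{lem:simulation}, these bounds combine to give $\E\norm{\sqrt{\bsig}-\sqrt\rho}_2=O(\sqrt{rd/m})$. Lemma~\ref{lem:continuity} then yields
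\[
\E\norm{K^-_{\bsig}(\bX)-K_\rho^-(\bX)}_2=O(d\sqrt{r/m}).
\]
The lemma follows, because $K^-_\rho(\bX)$ is a copy of $\bN_\rho$ that is independent of $\bE$.
\end{proof}

\subsection{Averaging the batches}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bE_1,\dots,\bE_k$ be the scaled errors of the batches. Let $\bH_1,\dots,\bH_k$ be copies of $\bH_\rho$, and let $\bN$ be one copy of $\bN_\rho$, all independent. For $0\le j\le k$, consider
\[
\bH_1+\dots+\bH_j+\bE_{j+1}+\dots+\bE_k+\bN .
\]
Passing from $j-1$ to $j$ replaces $\bE_j+\bN$ by $\bH_j+\bN$, and the remaining terms are independent of both. Applying Lemma~\ref{lem:batch} $k$ times gives
\[
\Wass\Big(\sum_j\bE_j+\bN,\ \sum_j\bH_j+\bN\Big)=O\big(k\,\kappa\sqrt{rd/m}\big).
\]
Removing $\bN$ from both sides costs at most $2\E\norm\bN=O(\kappa)$, because $\E\norm\bN_2^2=\sum_{i,j}\min(p_i,p_j)\le d$. Dividing by $\sqrt k$, we obtain
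\[
\Wass\big(\sqrt{km}\,(\est-\rho),\ \bH_\rho\big)=O\big(\kappa\,(k^{-1/2}+\sqrt{krd/m})\big).
\]
Since $m\ge n/(2k)$ and $k=\Theta(t^{-1/3})$, the right-hand side is $O(\kappa\,t^{1/6})$. Finally, $n/(km)=1+O(k/n)=1+O(t^{2/3})$, so replacing $\sqrt{km}$ by $\sqrt n$ costs a further $O(\kappa\,t^{2/3})$.
\end{proof}

\begin{remark}[The cost of the excess noise]\label{rem:factor-two}
Let $\rho=I/d$ and $m\gg d^2$. The error of $\mathbf{Mix}(\mathcal A_{\mathrm{Hayashi}})$ is the traceless part of $\bm M$, multiplied by $\sqrt m/\norm\bZ_2^2$. This factor is $(1+o(1))/\sqrt m$ in probability. By Step~1, we may replace $\bm M$ with $\bS$, whose traceless part has the law of $\sqrt2\,\bH_\rho$. So that algorithm needs asymptotically twice as many copies to reach the same error.
\end{remark}

\section{Holomorphic reweightings of a Gaussian}\label{sec:tilts}

Classical minimax lower bounds rest on Anderson's lemma, which says that translating a Gaussian cannot decrease its expected norm. We need a similar statement for a larger class of changes of measure.

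\begin{definition}[Holomorphic tilt]
A \emph{holomorphic tilt} on $\C^D$ is a probability measure $|f|^2\,d\gamma$ with $f$ entire and $\int|z|^2|f|^2\,d\gamma<\infty$.
\end{definition}

A translate of a holomorphic tilt is again one, since we can replace $f(z)$ by $f(z+y)\,e^{-\ip yz-|y|^2/2}$. Monomials are orthogonal in $L^2((1+|z|^2)\gamma)$, so the Taylor polynomials of $f$ converge to $f$ in that space. We write $\partial_j=\partial/\partial z_j$ and $\dbar_j=\partial/\partial\bar z_j$.

\subsection{Two lemmas}

The first lemma is the main one. For equal weights, it is a case of the Gaussian correlation inequality of Barthe and Cordero-Erausquin~\cite{BC22}. We need unequal weights, so we give their semigroup argument in that setting.

\begin{lemma}[Complex coordinates]\label{lem:complex}
Let $F:\C^b\to\mathbb R$ be convex and Lipschitz. Suppose that there are weights $w_1,\dots,w_b>0$ such that
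\[
F(e^{iw_1\theta}z_1,\dots,e^{iw_b\theta}z_b)=F(z)\qquad\text{for all real }\theta .
\]
Then every holomorphic polynomial $f$ satisfies
\[
\int F|f|^2\,d\gamma\ge\int F\,d\gamma\cdot\int|f|^2\,d\gamma .
\]
\end{lemma}

\begin{proof}
For $s\ge0$ and $\bm g\sim\gamma$, set
\[
F_s(z)=\E F\Big(\big(e^{-w_js}z_j+\sqrt{1-e^{-2w_js}}\,\bm g_j\big)_{j\le b}\Big),
\qquad
\alpha(s)=\int F_s|f|^2\,d\gamma .
\]
Each $F_s$ is convex and has the same symmetry as $F$. For $s>0$, it is smooth and its derivatives of positive order are bounded. The function $\alpha$ is continuous, and the claim is that $\alpha(0)\ge\lim_{s\to\infty}\alpha(s)$. A convex function with a finite limit at infinity is nonincreasing, so it suffices to prove that $\alpha''\ge0$ on $(0,\infty)$.

In $L^2(\gamma)$, the adjoints of $\partial_j$ and $\dbar_j$ are $\partial_j^*=z_j-\dbar_j$ and $\dbar_j^*=\bar z_j-\partial_j$. In particular, $\partial_j$ and $\partial_j^*$ commute with $\dbar_k$ and $\dbar_k^*$ for all $j,k$. Define the commuting operators
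\[
A=\sum_jw_j\,\partial_j^*\partial_j,\qquad\bar A=\sum_jw_j\,\dbar_j^*\dbar_j .
\]
The Ornstein--Uhlenbeck equation reads $\frac{d}{ds}F_s=-(A+\bar A)F_s$. The difference $A-\bar A=\sum_jw_j(z_j\partial_j-\bar z_j\dbar_j)$ annihilates $F_s$, by the symmetry. Therefore
\[
\frac{d^2}{ds^2}F_s=(A+\bar A)^2F_s=4A\bar AF_s=4\sum_{j,k}w_jw_k\,\partial_j^*\dbar_k^*\,\partial_j\dbar_kF_s .
\]
We integrate by parts and use $\partial_j\dbar_k|f|^2=\partial_jf\,\overline{\partial_kf}$. With $\zeta_j=w_j\overline{\partial_jf}$, this gives
\[
\alpha''(s)=4\int\sum_{j,k}\zeta_j\overline{\zeta_k}\;\partial_j\dbar_kF_s\;d\gamma .
\]
The integrand is nonnegative, because the complex Hessian of a convex function is positive semidefinite.
\end{proof}

The diagonal coordinates of $\calT$ have no such symmetry, but only their real parts matter. For them we use the familiar fact that one quadrature of a heterodyne measurement is a homodyne measurement plus noise.

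\begin{lemma}[Real coordinates]\label{lem:real}
Let $f$ be a holomorphic polynomial on $\C^\ell$. For $q\in\mathbb R^\ell$, put $\tilde f(q)=\E f(2q+i\bm y)$, where $\bm y\sim N(0,I)$. Let $\bm q,\bxi\sim N(0,I/4)$ be independent. Then for every measurable $\Phi\ge0$,
\[
\int\Phi(\re u)\,|f(u)|^2\,\gamma(du)=\E\big[\Phi(\bm q+\bxi)\,|\tilde f(\bm q)|^2\big].
\]
\end{lemma}

\begin{proof}
We prove the polarized identity, with $f\bar g$ in place of $|f|^2$. On monomials, the measures on both sides are products over the coordinates, so we may take $\ell=1$. By comparing Laplace transforms, we may take $\Phi(x)=e^{\theta x}$.

Consider the generating functions $f(u)=e^{au}$ and $g(u)=e^{bu}$, with $a,b$ real. The left-hand side is $\exp((a+\theta/2)(b+\theta/2))$. Since $\tilde f(q)=e^{2aq-a^2/2}$, the right-hand side is
\[
\exp\big(\theta^2/8+(\theta+2a+2b)^2/8-a^2/2-b^2/2\big).
\]
These are equal. Comparing coefficients in $a$ and $b$ gives the identity for all monomials.
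\end{proof}

\subsection{The norm of the error under a tilt}

Let $\rho=\diag(p)$ have sorted eigenvalues and rank $\ell\le r$, and let $\calT$ and $\calH$ be as in \eqref{eq:calH}.

\begin{proposition}[An Anderson lemma for holomorphic tilts]\label{prop:anderson}
Let $\bm z$ be drawn from a holomorphic tilt on $\calT$, and let $A$ be any Hermitian matrix. Then
\[
\E\norm{\calH(\bm z)-A}\ge\E\norm{\bH_\rho}.
\]
\end{proposition}

\begin{proof}
Define $y\in\calT$ by $y_{ij}=A_{ij}/\sqrt{p_j}$ for $i>j$, and $y_{jj}=0$. Then $B=A-\calH(y)$ is supported on the diagonal and on the lower right $(d-\ell)\times(d-\ell)$ block. After translating $\bm z$ by $y$, we may assume that $A=B$. By approximation, we may also assume that the tilt is given by a polynomial $f$.

Write $z=(u,x)$, where $u$ lists the diagonal entries and $x$ lists the entries below the diagonal. Set
\[
F(\re u,x)=\norm{\calH(z)-B}.
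\]
This function is convex and Lipschitz.

Let $V_\theta$ be the diagonal unitary whose $j$-th entry has phase $\theta\min(j,\ell+1)$. It commutes with $B$. Conjugating $\calH(z)$ by $V_\theta$ has the same effect as rotating each $x_{ij}$ through the angle $w_{ij}\theta$, where
\[
w_{ij}=\min(i,\ell+1)-j .
\]
Every $w_{ij}$ is positive, because $i>j$ and $j\le\ell$. The norm is unitarily invariant, so for each fixed $v$, the function $x\mapsto F(v,x)$ satisfies the hypothesis of Lemma~\ref{lem:complex}.

Apply Lemma~\ref{lem:real} in the variable $u$, obtaining a function $\tilde f(q,x)$ that is still a holomorphic polynomial in $x$. Then apply Lemma~\ref{lem:complex} in the variable $x$. This gives
\begin{align*}
\int F|f|^2\,d\gamma
&=\E_{\bm q,\bxi}\int F(\bm q+\bxi,x)\,|\tilde f(\bm q,x)|^2\,\gamma(dx)\\
&\ge\E_{\bm q}\Big[\int|\tilde f(\bm q,x)|^2\,\gamma(dx)\cdot\E_{\bxi}\int F(\bm q+\bxi,x)\,\gamma(dx)\Big].
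\end{align*}
For fixed $q$, the second factor equals $\E\norm{\bH_\rho+\calH(q,0)-B}$, by \eqref{eq:H-tri}. This is at least $\E\norm{\bH_\rho}$, because $\bH_\rho$ and $-\bH_\rho$ have the same law. The first factor has mean $1$, by Lemma~\ref{lem:real} with $\Phi=1$.
\end{proof}

A holomorphic tilt need not be concentrated. Nevertheless, a bound on the mean that holds for \emph{all} tilts controls the lower tail of each one. The reason is that a smooth cutoff of a holomorphic function is nearly holomorphic.

\begin{proposition}[Lower tail]\label{prop:tail}
In the setting of Proposition~\ref{prop:anderson}, let $c=\E\norm{\bH_\rho}$. For every $a>0$,
\[
\Pr\big[\norm{\calH(\bm z)-A}\le c-2a\big]\le\frac{\mu^2(c+2a)}{a^3}.
\]
\end{proposition}

\begin{proof}
Let $P$ be the orthogonal projection of $L^2(\gamma)$ onto its holomorphic functions. We use H\"ormander's estimate for the Gaussian weight~\cite{Hor65}: if $h\in L^2(\gamma)$ has weak derivatives $\dbar_jh\in L^2(\gamma)$, then
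\begin{equation}\label{eq:hormander}
\norm{h-Ph}_{L^2}^2\le\sum_j\norm{\dbar_jh}_{L^2}^2 .
\end{equation}
(In the complex Hermite basis, $\sum_j\dbar_j^*\dbar_j$ is diagonal with nonnegative integer entries, and its kernel is the range of $P$.)

Let $|f|^2d\gamma$ be the tilt, and let $F(z)=\norm{\calH(z)-A}$. By \eqref{eq:lip}, $\sum_j|\dbar_jF|^2=|\nabla F|^2/4\le\mu^2$ almost everywhere. Define
\[
h=\min\big\{1,\ \max\{0,\,(c-a-F)/a\}\big\}\cdot f,\qquad g=Ph,\qquad e=h-g .
\]
The probability in question is at most $\norm h_{L^2}^2$. By \eqref{eq:hormander}, $\norm e_{L^2}\le\mu/a$.

The function $g$ has a finite second moment, because $\partial_jg=P(\bar z_jh)$ and $\norm{z_jg}_{L^2}^2=\norm{\partial_jg}_{L^2}^2+\norm g_{L^2}^2$. Hence Proposition~\ref{prop:anderson} gives $\int F|g|^2d\gamma\ge c\norm g_{L^2}^2$. Applying \eqref{eq:hormander} to $Fg$ gives
\[
|\ip e{Fg}|=|\ip e{Fg-P(Fg)}|\le\norm e_{L^2}\cdot\mu\norm g_{L^2}\le\mu^2/a .
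\]
Now $F\le c-a$ wherever $h\ne0$, and $F\ge0$ everywhere. Therefore
\[
(c-a)\norm h_{L^2}^2\ge\int F|g+e|^2\,d\gamma
\ge c\norm g_{L^2}^2-\frac{2\mu^2}a
\ge c\norm h_{L^2}^2-\frac{c\mu^2}{a^2}-\frac{2\mu^2}a .
\]
Rearranging proves the claim.
\end{proof}

\section{The lower bound}\label{sec:lower}

Fix $\rho$, $\psi$, $\calT$, and $\calH$ as in \eqref{eq:calH}, and let $D=\dim\calT\le rd$. We may assume that $t$ is below a small absolute constant, since otherwise Theorems~\ref{thm:lower} and~\ref{thm:threshold} are trivial.

Fix also an algorithm $\mathcal A$ on $n$ copies. Rounding its output to a fine net changes its error by an arbitrarily small amount, so we may assume that it has finitely many outputs.

\subsection{An experiment with a triangular purification}

Set $s=t^{-1/4}$ and $N=(1+t^{1/4})n$. Let $\bY\in\calT$ be $\sqrt s$ times a standard Gaussian. In this section we write
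\[
\bZ=\sqrt N\,\psi+\bY,\qquad\rho_{\bY}=\frac{\bZ\bZ^\dagger}{\norm\bZ_2^2}.
\]
Thus $\bZ/\norm\bZ_2$ is a lower triangular purification of $\rho_{\bY}$. The sine of the angle between $\psi$ and $\bZ$ is at most $\norm\bY_2/\sqrt N$, so
\begin{equation}\label{eq:near}
1-\fid(\rho,\rho_{\bY})\le\norm\bY_2^2/N
\qquad\text{and}\qquad
\norm{\rho_{\bY}-\rho}_1\le2\norm\bY_2/\sqrt N .
\end{equation}
We run $\mathcal A$ inside the experiment of Figure~\ref{fig:experiment}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
On input the coherent state $\Omega(\bZ)=e^{-\norm\bZ_2^2/2}\bigoplus_{j\ge0}\bZ^{\otimes j}/\sqrt{j!}$:
\begin{enumerate}
\item Measure the number of copies $\bm j$, which is Poisson with mean $\norm\bZ_2^2$.
\item If $\bm j<n$, output $\bsig=\rho$.
\item Otherwise, keep $n$ copies and discard their column registers, leaving $\rho_{\bY}^{\otimes n}$. Run $\mathcal A$, and let $\bsig$ be its output.
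\end{enumerate}
\end{minipage}}
\caption{Running a tomography algorithm on a triangular purification.}
\label{fig:experiment}
\end{figure}

We need three properties of this experiment.

\begin{lemma}[The experiment is faithful]\label{lem:faithful}
Except with probability $O(1/n)$, we have $\bm j\ge n$ and $\rho_{\bY}\in\mathcal N(\rho)$.
\end{lemma}

\begin{proof}
Let $x=nt^{3/4}=rd\,t^{-1/4}$. By \eqref{eq:near}, the state can leave $\mathcal N(\rho)$ only if $\norm\bY_2^2/s>N\sqrt t/s\ge x$. The variable $\norm\bY_2^2/s$ is $\mathrm{Gamma}(D)$ and $x\ge4D$, so this has probability $e^{-\Omega(x)}$.

Next, $\norm\bZ_2^2\ge N+2\sqrt N\re\ip\psi\bY$, and the last term is Gaussian with variance $2Ns$. So $\norm\bZ_2^2\ge(1+t^{1/4}/2)n$, except with probability $e^{-\Omega(n\sqrt t/s)}=e^{-\Omega(x)}$. In that case, a Poisson tail bound gives $\bm j\ge n$, except with probability $e^{-\Omega(n\sqrt t)}\le e^{-\Omega(x)}$. To finish, note that $e^{-\Omega(x)}=O(x^{-4})=O(1/n)$.
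\end{proof}

Put $\omega=\sqrt{s/(s+1)}$ and $\bm z=\bY/\omega$.

\begin{lemma}[The posterior]\label{lem:posterior}
Conditioned on any output $\bsig=\sigma$ of positive probability, the law of $\bm z$ is a mixture of holomorphic tilts.
\end{lemma}

\begin{proof}
The experiment performs a POVM on $\Omega(\bZ)$. Write the element for $\sigma$ as $\sum_l\varphi_l\varphi_l^\dagger$. Each amplitude $\ip{\varphi_l}{\Omega(Z)}$ is $e^{-\norm Z_2^2/2}$ times an entire function of $Z$. Moreover,
\[
e^{-\norm Z_2^2}=e^{-N}\,\big|e^{-\sqrt N\ip\psi Y}\big|^2\,e^{-\norm Y_2^2}.
\]
So the likelihood of $\sigma$ has the form $e^{-\norm Y_2^2}\sum_l|f_l(Y)|^2$, with each $f_l$ entire. The prior density is proportional to $e^{-\norm Y_2^2/s}$. Hence the posterior density of $\bm z$ is proportional to $e^{-\norm z_2^2}\sum_l|f_l(\omega z)|^2$. Each summand has a finite second moment, because the likelihood is at most $1$.
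\end{proof}

\begin{lemma}[Linearization]\label{lem:linear}
There are a number $b=1\pm O(t^{1/4})$, a random variable $\bm R\ge0$ with $\E\bm R=O(\kappa\,t^{1/4})$, and a Hermitian matrix $A_\sigma$ for each state $\sigma$, such that
\[
\sqrt n\,\norm{\sigma-\rho_{\bY}}\ge b\,\norm{\calH(\bm z)-A_\sigma}-\bm R .
\]
\end{lemma}

\begin{proof}
Let $Q=N+sD$, and let
\[
\bm\delta=\norm\bZ_2^2-Q=2\sqrt N\re\ip\psi\bY+(\norm\bY_2^2-sD).
\]
Expanding $Q\rho_{\bY}=\bZ\bZ^\dagger-\bm\delta\rho_{\bY}$ gives the exact identity
\[
Q\rho_{\bY}=N\rho+\sqrt N\,\calH(\bY)+\bm J,
\qquad
\bm J=\bY\bY^\dagger-(\norm\bY_2^2-sD)\rho-\bm\delta\,(\rho_{\bY}-\rho).
\]
Since $Q\ge n$, the inequality in the statement holds with
\[
b=\frac{\omega\sqrt{Nn}}Q,\qquad A_\sigma=\frac{Q\sigma-N\rho}{\omega\sqrt N},\qquad\bm R=\frac{\norm{\bm J}}{\sqrt n}.
\]
We have $sD\le nt^{3/4}$ and $\omega=1-O(t^{1/4})$, which gives the estimate for $b$.

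It remains to bound the three terms of $\bm J$. Fact~\ref{fact:quartic} gives $\E\norm{\bY\bY^\dagger}_2\le s\sqrt{2r}\,d$. Next, $\E\big|\norm\bY_2^2-sD\big|\le s\sqrt D$. Finally, $\E\bm\delta^2=2Ns+s^2D\le3Ns$, so \eqref{eq:near} and Cauchy--Schwarz give
\[
\E\big[|\bm\delta|\cdot\norm{\rho_{\bY}-\rho}_2\big]\le\sqrt{3Ns}\cdot2\sqrt{sD/N}=O(s\sqrt D).
\]
The matrix $\bm J$ has rank at most $3r$. By \eqref{eq:mu} and Lemma~\ref{lem:size},
\[
\E\bm R=O\big(\mu s\sqrt r\,d/\sqrt n\big)=O(\kappa\,s\sqrt t)=O(\kappa\,t^{1/4}).\qedhere
\]
\end{proof}

\subsection{Proofs of the remaining theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on $\bsig$. By Lemma~\ref{lem:posterior} and Proposition~\ref{prop:anderson}, we have $\E\norm{\calH(\bm z)-A_{\bsig}}\ge\E\norm{\bH_\rho}$. Lemma~\ref{lem:linear} then gives
\[
\sqrt n\,\E\norm{\bsig-\rho_{\bY}}\ge\E\norm{\bH_\rho}-O(\kappa\,t^{1/4}).
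\]
Any two states are at distance at most $2\mu$. So the exceptional event in Lemma~\ref{lem:faithful} contributes only $O(\mu/\sqrt n)=O(\kappa\,t^{1/4})$ to the left-hand side. Conditioned on any values of $\bY$ and $\bm j$ outside that event, $\bsig$ is the output of $\mathcal A$ on $n$ copies of a state in $\mathcal N(\rho)$. At least one of these states must satisfy the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For the first item, \eqref{eq:H-tri}, \eqref{eq:lip}, and the Gaussian Poincar\'e inequality give $\Var\norm{\bH_\rho}\le2\mu^2$. Recall that $\E\norm{\bH_\rho}\le\kappa$ and $\mu=O(\kappa/\sqrt d)$. Theorem~\ref{thm:upper} therefore implies that
\[
\E\max\big\{0,\ \sqrt n\,\norm{\est-\rho}-\kappa\big\}=O\big(\kappa\,(t^{1/6}+d^{-1/2})\big).
\]
The first item follows from Markov's inequality.

For the second item, choose $\rho$ with $\E\norm{\bH_\rho}=\kappa$, and run the experiment. We may assume that $t^{1/4}$ is below a small constant multiple of $\eta$, since otherwise we can take $\beta=1$. Suppose that
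\[
\sqrt n\,\norm{\bsig-\rho_{\bY}}\le(1-0.9\eta)\kappa
\qquad\text{and}\qquad
\bm R\le\eta\kappa/4 ,
\]
where the factor $0.9$ leaves room for the rounding of the outputs of $\mathcal A$. Then Lemma~\ref{lem:linear} forces
\[
\norm{\calH(\bm z)-A_{\bsig}}\le(1-\eta/2)\kappa .
\]
By Lemma~\ref{lem:posterior} and Proposition~\ref{prop:tail} with $a=\eta\kappa/4$, this event has probability $O(\mu^2/(\eta^3\kappa^2))=O(1/(\eta^3d))$. By Markov's inequality, the event $\bm R>\eta\kappa/4$ has probability $O(t^{1/4}/\eta)$. The exceptional event in Lemma~\ref{lem:faithful} has probability $O(1/n)$.

Adding these, we find that $\mathcal A$ achieves error below $(1-\eta)\kappa/\sqrt n$ on $\rho_{\bY}^{\otimes n}$ with probability at most $\beta$, on average over $\bY$. The same bound then holds for some fixed state $\rho_Y$, and this state has rank at most $r$.
\end{proof}

\end{document}
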